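\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\textbf{Identifiability of causal effects with multiple causes and no parametric treatment model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal inference under shared confounding usually begins by learning the latent confounder from a factor model for the treatments. With finitely many discrete treatments and a continuous confounder, this cannot be done nonparametrically. We show that it need not be done. Under a binary choice model with a logistic or similar link, a light-tailed confounder and one continuous risk factor, the effects of all treatments and all their interactions are identifiable if three treatments are conditionally independent and monotone in the confounder, with one direction known. The treatments may be binary, and neither their assignment mechanism nor the confounder distribution is parametric. Two treatments do not suffice. The proof rests on a rigidity property: adding a non-constant function of the treatments to the confounder destroys their monotone conditional independence. We extend the result to unknown links, several confounders, unknown sparse dependence among the treatments, and count and survival outcomes.
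\end{abstract}

\section{Introduction}

An association between a treatment and an outcome cannot be read causally when a common cause has gone unrecorded. The usual remedies bring in a variable with a special role, such as an instrument (Angrist et al., 1996) or a negative control (Miao et al., 2018). Wang and Blei (2019) proposed that several treatments, independent given a latent confounder, could themselves supply the missing information. D'Amour (2019) and Ogburn et al.\ (2019) showed that this structure is not enough. The question since then has been what must be added to it.

Kong, Yang and Wang (2022) gave one answer. They take Gaussian treatments that are linear in a Gaussian confounder, and a binary choice outcome with a linear index and a known link. With three non-zero loadings and one known sign, the effects are identifiable exactly when the link is neither probit nor degenerate. They caution that identification depends on parametric structure, the linear Gaussian treatment model included. Other answers also ask much of the treatments. Miao et al.\ (2023) require the joint law of the treatments and confounder to be identifiable up to relabelling, together with completeness and either auxiliary variables or null treatments. Saha et al.\ (2026) consider a categorical confounder whose classes give linearly independent distributions to each treatment. There are also results for linear non-Gaussian systems (Salehkaleybar et al., 2020) and for a growing number of treatments (Guo et al., 2022).

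None of these covers a fixed number of discrete treatments, such as genotypes or prescriptions, that respond in an unknown way to a continuous confounder. The obstacle appears basic. The law of $p$ binary treatments has only $2^p-1$ free parameters, so completeness fails. Identification results for nonparametric latent trait models accordingly let the number of items diverge (Douglas, 2001; Williams, 2019).

We show that three binary treatments can nevertheless suffice. We drop both the Gaussian treatment model and the linearity of the treatment effects. What remains of the factor model is conditional independence and a qualitative form of the condition of Kong et al.: three treatments are monotone in the confounder, and one direction is known. Every treatment may affect the outcome. To our knowledge, this is the first point identification result for a fixed number of discrete causes with a continuous confounder and a nonparametric assignment mechanism that uses no instrument, proxy or null treatment. For a binary outcome we need one covariate with infinitely many values that moves the outcome, and we show that finitely many values will not do. For a count outcome no covariate is needed.

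Our starting point is the observation of Kong et al.\ that a known link lets the outcome reveal the strength of the confounder. In fact the outcome reveals the whole distribution of the confounder in each treatment group, up to a shift, and the shifts are the causal effects. The main step is to prove that there is only one way to slide these distributions into agreement with monotone conditional independence.

\section{Framework}

We observe independent copies of $(X,A,Y)$, where $A=(A^{(1)},\ldots,A^{(p)})^{\T}$ contains $p\geq3$ treatments, $Y$ is the outcome and $X$ is a scalar pre-treatment covariate. Any further covariates can be conditioned on throughout. The target is $E\{Y(a)\}$, the mean of the potential outcome under treatment $a$, and we assume $Y=Y(A)$. Let $U$ be an unobserved confounder, scalar except in Theorem \ref{thm:link}.

\begin{assumption}[Latent ignorability]\label{as:ign}
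$Y(a)\ind A\mid(X,U)$ for every $a$.
\end{assumption}

This gives
\begin{equation}\label{eq:g}
E\{Y(a)\}=E\{E(Y\mid A=a,X,U)\}.
\end{equation}
We single out three treatments and collect the others, if any, in $W=(A^{(4)},\ldots,A^{(p)})^{\T}$. Let $\nu=\nu_1\times\cdots\times\nu_4$ be a product of $\sigma$-finite measures on the sample spaces of $A^{(1)},A^{(2)},A^{(3)}$ and $W$, for example counting or Lebesgue measures. None of $\nu_1,\nu_2,\nu_3$ is a point mass.

\begin{assumption}[Shared confounding]\label{as:shared}
Given $X=x$, the pair $(A,U)$ has density
\begin{equation}\label{eq:dens}
F_a(u)=f_0(u)\,f_1(a^{(1)}\mid u)\,f_2(a^{(2)}\mid u)\,f_3(a^{(3)}\mid u)\,f_4(w\mid u)
\end{equation}
with respect to $\nu$ and Lebesgue measure. The factors are positive and continuous in $u\in\R$. They are unknown and may depend on $x$.
\end{assumption}

The components of $W$ may depend on one another and on $U$ in any way compatible with positivity and continuity. The law of $(X,A)$ does not determine \eqref{eq:dens}, even up to a transformation of $U$, so we cannot proceed by first identifying the treatment model.

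We call $E\{Y(a)\}$ identifiable if any two models that satisfy the stated assumptions and give the same observed law agree on it for $\nu$-almost every $a$. For discrete treatments this means every $a$. The symbol $\eqd$ denotes equality in distribution.

\section{Identification with a binary outcome}

Let $Y$ be binary, with
\begin{equation}\label{eq:model}
\pr(Y=1\mid A,X,U)=G\{\alpha(A)+\eta(A)X+U\},
\end{equation}
where $G$ is a known distribution function. We may represent this as $Y=1\{T\leq\alpha(A)+\eta(A)X+U\}$, with $T\sim G$ independent of $(A,X,U)$. The functions $\alpha$ and $\eta$ are unrestricted, so the treatments may interact to any order. The law of $U$ is unknown, so its unit coefficient only says that the confounder is measured by its contribution to the index.

We need two definitions. The link $G$ is \emph{analytic} if it extends to a bounded holomorphic function on a horizontal strip around $\R$. Next, fix a convex increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. A random variable $Z$ is \emph{light} if $E\{\psi(t|Z|)\}<\infty$ for all $t>0$.

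\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:ign} and \ref{as:shared} and model \eqref{eq:model} hold, together with the following conditions.
\begin{itemize}
\item[(A1)] For $j=1,2,3$ there is a sign $s_j\in\{-1,1\}$ such that, for all $x$ and all values $v<v'$ of $A^{(j)}$, the function $s_j\log\{f_j(v'\mid u)/f_j(v\mid u)\}$ is non-decreasing and non-constant in $u$. The sign $s_1$ is known.
\item[(A2)] For some unknown function $b$, $U-b(A)X\ind X\mid A$. For almost every $a$, $\pr(Y=1\mid A=a,X=x)$ is not constant in $x$. Either the support of $X$ is $\R$, or it has a finite limit point and $G$ is analytic.
\item[(A3)] $U$ is light and $T$ is not. The characteristic function of $T$ has no real zeros.
\end{itemize}
Then $E\{Y(a)\}$ is identifiable. So are the index $\alpha(a)+\eta(a)x$ and the law of $(A,U)$ given $X=x$, up to moving a function of $x$ between the index and $U$.
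\end{theorem}

For a binary treatment, (A1) says that $\pr(A^{(j)}=1\mid U,X)$ is monotone and non-constant in $U$. In the Gaussian model it reduces to condition (A1) of Kong et al.\ (2022). The known sign might express that frailer patients are more likely to receive a particular drug. Without it, the theorem leaves at most two candidates for the function $a\mapsto E\{Y(a)\}$.

The independence in (A2) holds with $b=0$ if $X$ is a risk factor independent of $(A,U)$, as age at examination may be in a genetic study. It also holds in the Gaussian model with covariates of Kong et al., in which $X$ affects the treatments. The variable $X$ acts as a special regressor (Lewbel, 2000). It enters the outcome equation and need not be associated with $A$ or $U$, so it is neither an instrument nor a proxy.

The logistic, complementary log-log, robit and probit links are analytic, and their characteristic functions have no real zeros. For the first two, take $\psi(t)=e^t-1$. Then (A3) asks that the moment generating function of $U$ be finite everywhere. For the robit link with $k\geq1$ degrees of freedom, $\psi(t)=t^k$ asks only that $E(|U|^k)<\infty$. For the probit link, $\psi(t)=\exp(t^2)-1$ asks for tails lighter than those of every normal distribution.

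The next result shows why the conditions are there.

\begin{proposition}\label{prop:sharp}
Let the treatments be binary and $X\ind(A,U)$. In each case below there are two models with the same observed law, satisfying the remaining hypotheses of Theorem \ref{thm:main}, such that $E\{Y(a)\}$ is constant in $a$ under one model and not under the other:
\begin{itemize}
\item[(i)] the link is logistic and there are only two treatments;
\item[(ii)] the link is logistic and $s_1$ is unknown;
\item[(iii)] the link is logistic and $X$ takes any given finite number $m\geq2$ of values;
\item[(iv)] the link is probit or log-log, and the tail condition in (A3) is dropped.
\end{itemize}
Cases (ii)--(iv) hold for every $p\geq3$.
\end{proposition}

The log-log example shows that, outside the Gaussian treatment model, a non-probit link is no longer sufficient.

The proof of Theorem \ref{thm:main} has three steps. Put $c(a)=\eta(a)+b(a)$ and $V=\alpha(A)+U-b(A)X$, so that
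\begin{equation}\label{eq:reduced}
Y=1\{T-V\leq c(A)X\},
\end{equation}
where $T$, $V$ and $X$ are independent given $A$. First, variation in $X$ gives the law of $T-V$ in each treatment group, up to scale. Second, the tail condition fixes the scale, and $T$ can be removed by deconvolution. This uses Lemma \ref{lem:scale}, whose proof adapts the iteration in Lemma 1 of Kong et al.\ from characteristic functions to tail probabilities.

\begin{lemma}\label{lem:scale}
If $T+V_1\eqd\rho T+V_2$, where $0<\rho<1$ and $V_1,V_2$ are light, then $T$ is light.
\end{lemma}

At this point each curve $F_a$ in \eqref{eq:dens} is known up to a horizontal shift. The confounding problem is still untouched, because a group may have high risk either through its treatment or through its values of $U$. The third step separates the two explanations by means of the following rigidity property, which is the core of the paper.

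\begin{lemma}\label{lem:key}
Let $(A,U)$ and $(A,\wt U)$ both satisfy Assumption \ref{as:shared} and (A1), with no covariate and with the same $s_1$. If
\[
(A,\wt U)\eqd(A,\,U+\delta(A))
\]
for a measurable function $\delta$, then $\delta(A)$ is almost surely constant.
\end{lemma}

Lemma \ref{lem:key} needs no differentiability, moments or tail conditions. To see why three treatments matter, let them be binary and increasing in $U$. We show that on a two-dimensional face of the cube $\{0,1\}^3$, the function $\delta$ cannot be largest at the corner $(0,0)$ or $(1,1)$ unless it is constant on that face. Every vertex of the cube has two equal coordinates, so every vertex is such a corner of some face. The maximum therefore spreads over the whole cube. This is a nonparametric counterpart of the three-indicator rule of factor analysis (Anderson and Rubin, 1956).

\begin{remark}
Full support of $U$ is the difficult case. If $U$ were bounded on one side, positivity would give the curves $F_a$ a common endpoint, and this alone would determine the shifts.
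\end{remark}

\begin{remark}
Theorem \ref{thm:main} does not contain the covariate-free theorem of Kong et al.\ (2022). There a linear index in Gaussian treatments supplies the variation that we take from $X$. By Proposition \ref{prop:sharp}(iii), binary treatments cannot supply it, however many there are.
\end{remark}

We now give three extensions. A known link assigns to $U$ all heterogeneity in the outcome beyond $T$, which is restrictive if there are unrecorded risk factors unrelated to treatment. The first extension absorbs such factors into an unknown link, and also allows several confounders. It replaces (A3) by the following condition on a pair $(A,U)$.
\begin{itemize}
\item[(A3*)] $E\{\exp(tU^2)\}<\infty$ for some $t>0$. There is no $z\in\mathbb{C}$ for which $E(e^{zU}\mid A)=0$ almost surely. The laws of $U$ given $A$ have no common non-degenerate normal convolution factor.
\end{itemize}

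\begin{theorem}\label{thm:link}
Let the treatments be divided into known groups $A_{[1]},\ldots,A_{[k]}$, $k\geq1$, and let Assumption \ref{as:ign} hold with $U=(U_1,\ldots,U_k)$. Suppose that $X$ has support $\R$, that $X$ and the pairs $(A_{[l]},U_l)$ are mutually independent, and that each pair satisfies Assumption \ref{as:shared}, (A1) and (A3*). If
\[
\pr(Y=1\mid A,X,U)=G\{\alpha(A)+X+U_1+\cdots+U_k\},
\]
where both $\alpha$ and the distribution function $G$ are unknown, then $E\{Y(a)\}$ is identifiable.
\end{theorem}

No distribution in Theorem \ref{thm:link} is parametric, and the unit coefficient of $X$ is a normalization. The second part of (A3*) is the absence of common zeros used in blind deconvolution (Xu et al., 1995), and the third recalls Reiers{\o}l (1950). Unlike completeness, (A3*) can hold with binary treatments. It holds, for instance, for normal $U$ and conditionally independent logistic treatments. There $E(e^{zU})$ never vanishes, and the curves $F_a$ have complex poles, whereas a normal factor would make them entire. In the Gaussian treatment model the third part fails, in agreement with the probit counterexample of Kong et al.

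The second extension allows the treatments to depend on one another given the confounder, in a pattern that the analyst does not know.
\begin{itemize}
\item[(A1*)] Given $X=x$, $(A,U)$ has a positive density $F_a(u)$, continuous in $u$, with respect to Lebesgue measure and a product of $p$ $\sigma$-finite measures, none a point mass. Raising the coordinate $a^{(j)}$ multiplies $F_a(u)$ by a non-constant monotone function of $u$, whose direction is known for each $j$. There is an unknown graph on $\{1,\ldots,p\}$, with all degrees at most $\Delta$, such that non-adjacent treatments are independent given $U$, $X$ and the other treatments.
\end{itemize}

\begin{theorem}\label{thm:graph}
If $p\geq4\Delta+3$, then Lemma \ref{lem:key} and Theorem \ref{thm:main} remain true when Assumption \ref{as:shared} and (A1) are replaced by (A1*).
\end{theorem}

Finally, Lemma \ref{lem:key} applies to any outcome that reveals the curves $F_a$ up to shifts. Richer outcomes ask less of the covariate.

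\begin{corollary}\label{cor:other}
Under Assumptions \ref{as:ign} and \ref{as:shared} and (A1), the law of $Y(a)$ is identifiable in each of the following models.
\begin{itemize}
\item[(i)] There is no covariate, and $Y$ given $(A,U)$ is Poisson with mean $\exp\{\alpha(A)+U\}$.
\item[(ii)] The covariate takes the two values $0$ and $1$ and is independent of $(A,U)$, $E(e^U)<\infty$, and
\[
\pr(Y>t\mid A,X,U)=\exp\{-\Lambda_A(t)\,e^{\eta(A)X+U}\},
\]
where $\eta(a)\neq0$ and each $\Lambda_a$ is an unknown increasing bijection of $[0,\infty)$.
\end{itemize}
\end{corollary}

Part (ii) is a Cox model in which the frailty is correlated with the treatments and the treatment effects may vary over time. It combines Lemma \ref{lem:key} with the theorem of Elbers and Ridder (1982), in which the frailty is independent of all regressors.

\section{Discussion}

The factor model for the treatments has generally been regarded as the source of information about a shared confounder. Our results show that the outcome can provide most of this information. The treatments are needed only to fix one location per treatment group, and qualitative assumptions suffice for that. The requirement of three treatments and one sign, found by Kong et al.\ (2022) in the Gaussian model, is thus not a product of normality.

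For binary treatments and $X\ind(A,U)$, the proof suggests the following procedure.
\begin{description}
\item[Step 1.] In each treatment group, fit a binary regression on $X$ with a nonparametric random intercept (Follmann and Lambert, 1989). Weight a smooth estimate of the intercept density by the group frequency.
\item[Step 2.] Translate the weighted densities to bring them as close as possible to the form \eqref{eq:dens}, subject to (A1). The translations estimate the contrasts of $\alpha$, and \eqref{eq:g} gives the mean potential outcomes.
\end{description}
We have not studied the sampling properties of this procedure. Step 1 is a deconvolution, so convergence may be slow unless further structure is imposed. Step 2 also offers a check on the model, since with three binary treatments eight curves must be built from four.

Substantive assumptions remain. The confounder does not modify the treatment effects on the scale of the link. Multiple confounders are covered only when they are independent and act on separate groups of treatments. Whether (A3*) can be weakened in Theorem \ref{thm:link}, and which estimation rates are attainable, are open questions.

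\section*{Appendix}

Throughout, we compare two models with the same observed law and mark the second with a tilde.

\subsection*{Proof of Theorem \ref{thm:main}}

By \eqref{eq:reduced} and (A2),
\[
\pr(Y=1\mid A=a,X=x)=H_a\{c(a)x\},\qquad H_a(y)=E\{G(y+V)\mid A=a\}.
\]
Here $H_a$ is the distribution function of $T-V$ given $A=a$. By positivity, the law of $(A,X)$ is equivalent to the product of $\nu$ and the law of $X$. Fix $a$ outside a $\nu$-null set. The function $H_a$ is continuous because $V$ has a density. If $G$ is analytic, then $H_a$ is holomorphic in a strip, as an average of uniformly bounded holomorphic functions. The equality $H_a\{c(a)x\}=\wt H_a\{\wt c(a)x\}$ holds on the support of $X$ by continuity, and hence on $\R$ under either support condition in (A2).

This common function is monotone and non-constant, so $c(a)$ and $\wt c(a)$ are non-zero and have the same sign. With $\rho=c(a)/\wt c(a)>0$ we obtain
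\[
T-V\eqd\rho(T-\wt V)\qquad\text{given }A=a.
\]
The conditional laws of $U$ given $(A,X)$ are almost surely light, since it suffices to check integer $t$. The law of $V$ given $A=a$ is a translate of such a law, and translates of light laws are light by convexity of $\psi$. The same holds for $\wt V$. If $\rho\neq1$, we may interchange the models so that $\rho<1$. Lemma \ref{lem:scale} then makes $T$ light, contrary to (A3). Thus $c(a)=\wt c(a)$. Dividing by the characteristic function of $T$ shows that $V\eqd\wt V$ given $A=a$.

Write $m(a,x)=\alpha(a)+\eta(a)x$ and $\delta=m-\wt m$. Since $m(A,X)+U=c(A)X+V$, for almost every $x$ we have
\[
(A,\wt U)\eqd(A,\,U+\delta(A,x))\qquad\text{given }X=x.
\]
By Lemma \ref{lem:key}, $\delta(a,x)=\delta_0(x)$ for almost every $(a,x)$ and some function $\delta_0$. This proves the last assertion of the theorem. It also gives $\wt U\eqd U+\delta_0(x)$ given $X=x$, and so
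\[
E[G\{\wt m(a,x)+\wt U\}\mid X=x]=E[G\{m(a,x)+U\}\mid X=x]
\]
for almost every $(a,x)$. Integrating over $x$ and using \eqref{eq:g} completes the proof.

\subsection*{Proof of Lemma \ref{lem:scale}}

Choose $\varepsilon>0$ with $\kappa=(1-2\varepsilon)/\rho>1$. For $y>0$,
\begin{align*}
\pr(|T|>y)&\leq\pr\{|T+V_1|>(1-\varepsilon)y\}+\pr(|V_1|>\varepsilon y)\\
&=\pr\{|\rho T+V_2|>(1-\varepsilon)y\}+\pr(|V_1|>\varepsilon y)\\
&\leq\pr(|T|>\kappa y)+\sum_{i=1}^2\pr(|V_i|>\varepsilon y).
\end{align*}
Iterating gives $\pr(|T|>y)\leq\sum_{n\geq0}\sum_i\pr(|V_i|>\varepsilon\kappa^ny)$. Integrate this inequality against $d\psi(ty)$. Convexity and $\psi(0)=0$ give $\psi(\kappa^{-n}y)\leq\kappa^{-n}\psi(y)$, so
\[
E\{\psi(t|T|)\}\leq\sum_{n\geq0}\kappa^{-n}\sum_{i=1}^2E\{\psi(t|V_i|/\varepsilon)\}<\infty .
\]

\subsection*{Proof of Lemma \ref{lem:key}}

We begin with two binary treatments. Call four positive, continuous and integrable functions $F_{00},F_{10},F_{01},F_{11}$ on $\R$ a \emph{monotone square} if
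\[
F_{ij}=F_{00}\exp(i\lambda_1+j\lambda_2)\qquad(i,j\in\{0,1\})
\]
for non-decreasing, non-constant functions $\lambda_1$ and $\lambda_2$. A monotone non-constant function has no non-zero period. Hence, for every $h>0$, we have $\lambda_j(u+h)\geq\lambda_j(u)$ for all $u$, with strict inequality on a non-empty open set.

\begin{lemma}\label{lem:face}
Suppose that $F_{ij}$ and $\wt F_{ij}(u)=F_{ij}(u-\delta_{ij})$ both form monotone squares. If the largest of the four numbers $\delta_{ij}$ is attained at $(0,0)$ or $(1,1)$, then all four are equal.
\end{lemma}

\noindent\emph{Proof.} The families $F^*_{ij}(u)=\wt F_{1-i,1-j}(-u)$ and $\wt F^*_{ij}(u)=F_{1-i,1-j}(-u)$ are also monotone squares, and $\wt F^*_{ij}(u)=F^*_{ij}(u-\delta_{1-i,1-j})$. It is therefore enough to treat a maximum at $(1,1)$. After a common translation of the $\wt F_{ij}$,
\[
\wt F_{11}(u)=F_{11}(u),\quad\wt F_{00}(u)=F_{00}(u+d_0),\quad\wt F_{10}(u)=F_{10}(u+d_1),\quad\wt F_{01}(u)=F_{01}(u+d_2),
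\]
with $d_0,d_1,d_2\geq0$. By symmetry of the two coordinates, assume $d_1\geq d_2$.

\medskip
\noindent\emph{Case 1: $d_0>d_1$.} Define
\[
I(h)=\int\{F_{00}(u+h)F_{11}(u)\}^{1/2}du,\qquad J(h)=\int\{F_{10}(u+h)F_{01}(u)\}^{1/2}du .
\]
Both are finite by the Cauchy--Schwarz inequality. We have
\[
\frac{F_{10}(u+h)F_{01}(u)}{F_{00}(u+h)F_{11}(u)}=e^{\lambda_1(u+h)-\lambda_1(u)},\qquad
\frac{F_{00}(u)F_{11}(u+h)}{F_{10}(u+h)F_{01}(u)}=e^{\lambda_2(u+h)-\lambda_2(u)} .
\]
Since $I(-h)=\int\{F_{00}(u)F_{11}(u+h)\}^{1/2}du$, every monotone square satisfies
\begin{equation}\label{eq:IJ}
I(h)<J(h)<I(-h)\qquad(h>0).
\end{equation}
For the second square the corresponding functions are $\wt I(h)=I(h+d_0)$ and $\wt J(h)=J(h+d_1-d_2)$. Take
\[
h=(d_0+d_1-d_2)/2>0,\qquad h'=(d_0-d_1+d_2)/2>0,
\]
so that $h'+d_1-d_2=h=d_0-h'$. Applying \eqref{eq:IJ} to each square gives
\[
I(h)<J(h)=\wt J(h')<\wt I(-h')=I(h),
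\]
which is impossible.

\medskip
\noindent\emph{Case 2: $d_0\leq d_1$.} Put $L=\log F_{00}$. Taking logarithms in $\wt F_{00}\wt F_{11}=\wt F_{10}\wt F_{01}$ gives
\begin{equation}\label{eq:L}
L(u+d_1)-L(u+d_0)+L(u+d_2)-L(u)=-\sum_{j=1}^2\{\lambda_j(u+d_j)-\lambda_j(u)\}\leq0 .
\end{equation}
The left side is the derivative of
\[
Q(u)=\int_{u+d_0}^{u+d_1}L(v)\,dv+\int_u^{u+d_2}L(v)\,dv,
\]
so $Q(u)\geq Q(0)$ for all $u\leq0$. For an interval $B$ of fixed length $\ell>0$, Jensen's inequality gives $\int_BL\leq\ell\log(\ell^{-1}\int_BF_{00})$. This tends to $-\infty$ as $B$ moves to $-\infty$, because $F_{00}$ is integrable. Both intervals in $Q$ must therefore have length zero, that is, $d_0=d_1$ and $d_2=0$. Now \eqref{eq:L} reads $\lambda_1(u+d_1)=\lambda_1(u)$ for all $u$, which forces $d_1=0$. \hfill$\square$

\medskip
We next reduce Lemma \ref{lem:key} to binary treatments. By continuity in $u$, there is a set $D$ of full $\nu$-measure such that
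\begin{equation}\label{eq:shift}
\wt F_a(u)=F_a\{u-\delta(a)\}\qquad(a\in D,\ u\in\R).
\end{equation}
Independently for $j=1,\ldots,4$, draw an infinite independent sequence from a probability measure equivalent to $\nu_j$, and let $\mathcal G_j$ be its set of values. Almost surely, the countable grid $\mathcal G=\mathcal G_1\times\cdots\times\mathcal G_4$ lies in $D$, and each of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ has at least two points. It suffices to show that $\delta$ is constant on every such grid. Indeed, $\delta$ then agrees almost surely at two independent draws from a law equivalent to $\nu$, and so is constant $\nu$-almost everywhere.

Fix $w\in\mathcal G_4$ and two points of each of $\mathcal G_1,\mathcal G_2,\mathcal G_3$, labelled $0$ and $1$ in increasing order. By \eqref{eq:dens}, on the resulting cube
\begin{equation}\label{eq:cube}
F_a=F_{000}\exp\Big(\sum_{j=1}^3a^{(j)}\lambda_j\Big),\qquad\lambda_j(u)=\log\frac{f_j(1\mid u)}{f_j(0\mid u)},
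\end{equation}
and likewise for $\wt F_a$.

We first check that the two models have the same signs, using a standard association identity for monotone latent variable models (see Holland and Rosenbaum, 1986). By \eqref{eq:shift}, the masses $P_a=\int F_a$ are common to both models. On a face with coordinates $1$ and $j$,
\[
2(P_{00}P_{11}-P_{10}P_{01})=\iint F_{00}(u)F_{00}(v)\{e^{\lambda_1(u)}-e^{\lambda_1(v)}\}\{e^{\lambda_j(u)}-e^{\lambda_j(v)}\}\,du\,dv .
\]
The integrand has sign $s_1s_j$ wherever it is non-zero, and it is non-zero when $u$ and $-v$ are large. Thus $s_1s_j=\wt s_1\wt s_j$, and so $s_j=\wt s_j$. After exchanging the labels $0$ and $1$ where $s_j=-1$, every face of the cube is a monotone square in both models.

Let $\mathcal M$ be the set of vertices at which $\delta$ attains its maximum over the cube. A vertex in $\mathcal M$ has two equal coordinates. After permuting coordinates, write it as $(e,e,e')$. Lemma \ref{lem:face} shows that the face $a^{(3)}=e'$ lies in $\mathcal M$. In particular, $(e',0,e')$ and $(e',1,e')$ belong to $\mathcal M$. Applying Lemma \ref{lem:face} to the faces $a^{(2)}=0$ and $a^{(2)}=1$ shows that $\mathcal M$ is the whole cube.

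Any two grid points with the same $w$ lie in a common cube, so $\delta(a)=\delta(w)$ on $\mathcal G$. Then \eqref{eq:shift} gives $\wt\lambda_1(u)=\lambda_1\{u-\delta(w)\}$ for every $w\in\mathcal G_4$. Neither $\lambda_1$ nor $\wt\lambda_1$ depends on $w$, and $\lambda_1$ has no non-zero period. Hence $\delta(w)$ is constant.

\subsection*{Proof of Proposition \ref{prop:sharp}}

In every example $G$ is strictly increasing, $\eta$ and $\wt\eta$ are constants, $\alpha=0$ and $\wt\alpha$ is non-constant. This gives the claim about $E\{Y(a)\}$, and it remains to match the observed laws. Except in (iii), $X$ is standard normal.

We first use a family familiar from Holland (1990). For $\sigma>0$ and a vector $\theta$ with non-zero entries, let
\begin{equation}\label{eq:dutch}
\pr(A=a)\propto\exp\Big(\sum_{i<j}\theta_i\theta_ja^{(i)}a^{(j)}\Big),\qquad U\mid A=a\sim\mathcal N(\sigma\theta^{\T}a,\sigma^2).
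\end{equation}
Up to a constant, $\log F_a(u)=-u^2/(2\sigma^2)+\sum_ja^{(j)}(\theta_ju/\sigma-\theta_j^2/2)$. So the treatments are independent given $U$, and $s_j$ is the sign of $\theta_j$. The observed law depends only on $\sigma$, $\eta$, the products $\theta_i\theta_j$ $(i<j)$ and the function $\alpha(a)+\sigma\theta^{\T}a$.

For (i) and (ii), set $\sigma=\eta=1$ in both models and $\wt\alpha(a)=(\theta-\wt\theta)^{\T}a$. In (i) take $\theta=(1,1)^{\T}$ and $\wt\theta=(2,1/2)^{\T}$. In (ii) take $\wt\theta=-\theta$.

For (iii), let $X$ take values $x_1,\ldots,x_m$. In both models let $\eta=1$, and let the treatments be independent given $U=u$, with log odds $\theta_ju$, where $\theta_j=(m+1)2^{j-1}$. Write $\pi_a(u)=\pr(A=a\mid U=u)$. Let $g_\varepsilon(u)$ be the vector with entries
\[
\pi_a(u),\qquad\pi_a(u)\,G(\varepsilon a^{(1)}+x_i+u)\qquad(a\in\{0,1\}^p;\ i=1,\ldots,m).
\]
If $\alpha(a)=\varepsilon a^{(1)}$, the observed law is determined by $\int g_\varepsilon f_0$.

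The entries of $g_0$ are linearly independent. To see this, put $z=e^u$. The functions $1,G(x_1+u),\ldots,G(x_m+u)$ are linearly independent, as the last $m$ have distinct poles in $z$. Multiplied by $\prod_i(1+e^{x_i}z)$, they become polynomials of degree at most $m$. Up to a common factor, $\pi_a$ equals $z^{\theta^{\T}a}$, and these exponents are distinct multiples of $m+1$. Independence follows.

Let $\phi$ be the standard normal density. The matrix $\int g_\varepsilon g_0^{\T}\phi$ is invertible at $\varepsilon=0$, and hence for small $\varepsilon$. Thus
\[
\xi_\varepsilon=\Big(\int g_\varepsilon g_0^{\T}\phi\Big)^{-1}\int(g_0-g_\varepsilon)\phi\longrightarrow0\qquad(\varepsilon\to0).
\]
As $g_0$ is bounded, $\wt f_0=\phi\,(1+g_0^{\T}\xi_\varepsilon)$ is positive for small $\varepsilon\neq0$ and has Gaussian tails. It satisfies $\int g_\varepsilon\wt f_0=\int g_0\phi$, and it integrates to one because $\sum_a\pi_a=1$. The models with $(\alpha,f_0)=(0,\phi)$ and $(\varepsilon a^{(1)},\wt f_0)$ are as required.

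For the probit link in (iv), use \eqref{eq:dutch} with the same $\theta$ in both models. The choices $(\sigma,\eta,\alpha)=(1,1,0)$ and $(\sqrt7,\,2,\,(2-\sqrt7)\theta^{\T}a)$ both give the regression $G\{(x+\theta^{\T}a)/\sqrt2\}$.

For the log-log link, $G(y)=\exp(-e^{-y})$. Put $r(a)=1+\sum_ja^{(j)}$ and let $\pr(A=a)\propto1/r(a)$. Let $U=-\sigma\{T'+\log r(A)\}$, where $T'\sim G$ is independent of $(A,X,T)$. Then $F_a(u)\propto\exp\{u/\sigma-r(a)e^{u/\sigma}\}$, so Assumption \ref{as:shared} and (A1) hold with $s_j=-1$. The choices $(\sigma,\eta,\alpha)=(2,2,0)$ and $(1/2,\,1,\,-\tfrac12\log r)$ give, respectively,
\[
Y=1\{T+2T'\leq2X-2\log r(A)\},\qquad Y=1\{2T+T'\leq2X-2\log r(A)\}.
\]
These yield the same observed law.

\subsection*{Proof of Theorem \ref{thm:link}}

Let $M_l(z;a_{[l]})=E(e^{zU_l}\mid A_{[l]}=a_{[l]})$. By (A3*), this is an entire function of order at most two for almost every $a_{[l]}$. Put $N_a(z)=e^{z\alpha(a)}\prod_lM_l(z;a_{[l]})$. Given $A=a$, the regression of $Y$ on $X$ is the continuous distribution function of $T-\alpha(a)-\sum_lU_l$. Writing $\varphi$ for characteristic functions, we obtain for almost every $a$
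\begin{equation}\label{eq:cf}
\varphi_T(t)N_a(-it)=\varphi_{\wt T}(t)\wt N_a(-it)\qquad(t\in\R).
\end{equation}
No factor vanishes near $t=0$. By analytic continuation, the meromorphic function $\wt N_a/N_a$ is the same for almost every $a$.

Fix $l$, and use Fubini's theorem to fix the treatments outside group $l$ at a value for which this holds for almost every $a_{[l]}$. Then
\[
\wt M_l(z;a_{[l]})=R(z)\,e^{z\delta(a_{[l]})}M_l(z;a_{[l]}),
\]
where $R$ is meromorphic and free of $a_{[l]}$, and $\delta$ is the corresponding section of $\alpha-\wt\alpha$. A pole of $R$ would be a common zero of the $M_l$, and a zero of $R$ would be a common zero of the $\wt M_l$. Both are excluded by (A3*). By Hadamard's factorization theorem, two entire functions of order at most two with the same zeros differ by the exponential of a polynomial of degree at most two. Since $R$ is positive on $\R$ and $R(0)=1$, we get $R(z)=\exp(\mu z+\tau z^2/2)$ with $\mu$ and $\tau$ real.

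If $\tau>0$, the conditional laws of $\wt U_l$ share a normal factor. If $\tau<0$, those of $U_l$ do. Hence $\tau=0$, and Lemma \ref{lem:key} gives $(A_{[l]},\wt U_l)\eqd(A_{[l]},U_l+\kappa_l)$ for a constant $\kappa_l$.

The zeros of the $M_l$ are isolated, so we may cancel these functions in \eqref{eq:cf}. This yields $T-\alpha(a)\eqd\wt T-\wt\alpha(a)-\sum_l\kappa_l$. Therefore $E\{Y(a)\}=\pr\{T-\alpha(a)\leq X+\sum_lU_l\}$ is the same in both models.

\subsection*{Proof of Theorem \ref{thm:graph}}

Apart from positivity and the existence of a density, the proof of Theorem \ref{thm:main} uses Assumption \ref{as:shared} and (A1) only through Lemma \ref{lem:key}. It therefore suffices to extend that lemma.

Draw a random grid as in its proof, now with $p$ coordinates. Almost surely \eqref{eq:shift} holds on the grid. By conditional independence and continuity in $u$, almost surely we also have $F_{00}F_{11}=F_{10}F_{01}$ on every face of the grid whose two coordinates are non-adjacent. The same holds for the second model and its own graph.

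The union of the two graphs has degrees at most $2\Delta$. Two vertices and their neighbours account for at most $4\Delta+2<p$ vertices. Hence every $j$ belongs to a triple with no edge in either graph. On a cube in these three coordinates, with the other coordinates fixed, all mixed second differences of $\log F_a$ and $\log\wt F_a$ vanish. Both families thus have the product form in \eqref{eq:cube}, with non-constant monotone $\lambda_j$ whose directions agree across the two models. The cube argument in the proof of Lemma \ref{lem:key} shows that $\delta$ is constant on this cube. So changing any single coordinate within the grid leaves $\delta$ unchanged, and $\delta$ is constant on the grid.

\subsection*{Proof of Corollary \ref{cor:other}}

In (i), for $0\leq y<1$,
\[
E\{(1-y)^Y\mid A=a\}=E[\exp\{-ye^{\alpha(a)+U}\}\mid A=a].
\]
A Laplace transform on an interval determines the law of $\alpha(a)+U$ given $A=a$. By Lemma \ref{lem:key}, $\alpha-\wt\alpha$ equals a constant $\delta$ and $\wt U\eqd U+\delta$. The unconditional law of $\alpha(a)+U$, and hence that of $Y(a)$, is identified.

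For (ii), we include the argument of Elbers and Ridder (1982) in the form needed. Fix $a$ and put $q=e^{\eta(a)}\neq1$. Let $\mathcal L$ be the Laplace transform of $e^U$ given $A=a$, and let $\mu=-\mathcal L'(0)\in(0,\infty)$. The observed survival functions are $S_x(t)=\mathcal L\{q^x\Lambda_a(t)\}$ for $x=0,1$. They determine
\[
q=\lim_{t\downarrow0}\frac{1-S_1(t)}{1-S_0(t)}.
\]
The function $h=\wt{\mathcal L}^{-1}\circ\mathcal L$ then satisfies $\wt\Lambda_a=h\circ\Lambda_a$ and $h(qy)=qh(y)$ for all $y>0$. So $h(y)/y$ is unchanged when $y$ is multiplied by any integer power of $q$. It tends to $\mu/\wt\mu$ as $y\downarrow0$, and is therefore a constant, say $e^{-\delta(a)}$.

It follows that $\wt\Lambda_a=e^{-\delta(a)}\Lambda_a$ and that $\wt U\eqd U+\delta(a)$ given $A=a$. By Lemma \ref{lem:key}, $\delta$ is constant. Hence $\pr\{Y(a)>t\}=E[\exp\{-\Lambda_a(t)e^{\eta(a)X+U}\}]$ is the same in both models.

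\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. 3rd Berkeley Symp. Math. Statist. Probab.} 5, 111--150.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{J. Am. Statist. Assoc.} 91, 444--455.

D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding: two cautionary failure cases and a promising alternative. \emph{Proc. AISTATS}, PMLR 89.

Douglas, J. A. (2001). Asymptotic identifiability of nonparametric item response models. \emph{Psychometrika} 66, 531--540.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 49, 403--409.

Follmann, D. A. and Lambert, D. (1989). Generalizing logistic regression by nonparametric mixing. \emph{J. Am. Statist. Assoc.} 84, 295--300.

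Guo, Z., \'Cevid, D. and B\"uhlmann, P. (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} 50, 1320--1347.

Holland, P. W. (1990). The Dutch identity: a new tool for the study of item response models. \emph{Psychometrika} 55, 5--18.

Holland, P. W. and Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. \emph{Ann. Statist.} 14, 1523--1543.

Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109, 265--272. arXiv:1907.13323.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{J. Econometrics} 97, 145--177.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

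Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Am. Statist. Assoc.} 118, 1953--1967.

Ogburn, E. L., Shpitser, I. and Tchetgen Tchetgen, E. J. (2019). Comment on ``Blessings of multiple causes''. \emph{J. Am. Statist. Assoc.} 114, 1611--1615.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Salehkaleybar, S., Ghassami, A., Kiyavash, N. and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. \emph{J. Mach. Learn. Res.} 21(39), 1--24.

Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{J. Am. Statist. Assoc.} 114, 1574--1596.

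Williams, B. (2019). Identification of a nonseparable model under endogeneity using binary proxies for unobserved heterogeneity. \emph{Quant. Econ.} 10, 527--563.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} 43, 2982--2993.

\endgroup

\end{document}
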